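# Fixed Point Minimization over Permutation Groups with Few Orbits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Buchheim and Jünger proved that it is NP-complete to decide whether a permutation group, given by generators, contains a fixed-point-free permutation. We show that this remains true for solvable groups with two generators and two orbits, one of which has three points. With the other conditions unchanged, lowering any of these three numbers gives a problem in P. More generally, for every fixed $k\ge2$, it is NP-hard to tell whether the minimum number of fixed points is $0$ or $k-1$ in a solvable group with two generators and exactly $k$ orbits. No larger gap is possible, as an element with at most $k-1$ fixed points can be found in polynomial time in every nontrivial group with $k$ orbits.

*Key words:* permutation groups, fixed point minimization, derangements, NP-completeness

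*MSC:* 20B40, 68Q17

## 1 Introduction

The orbits of a permutation group are easy to compute from its generators, and they say a lot about fixed points. In a group with $k$ orbits, the average element fixes $k$ points. The identity of a nontrivial group fixes more, so some element fixes at most $k-1$. For $k=1$, this is Jordan's theorem that a nontrivial transitive group contains a fixed-point-free permutation [9]. Arvind [2] turned the averaging argument into a deterministic polynomial time algorithm.

Without a bound on the number of orbits, the situation is different. In their study of linear optimization over permutation groups, Buchheim and Jünger [3, Theorem 7] adapted a reduction of Lubiw [12] to show that deciding the existence of a fixed-point-free element is NP-complete, even for groups of exponent two. Another proof is due to Cameron and Wu [4]. Lohrey and Rosowski [11] recently obtained NP-completeness for abelian groups with two generators. All these reductions produce abelian groups with an unbounded number of orbits. For fixed $k$, abelian groups with $k$ orbits are in fact easy, as they have polynomially many elements.

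Groups with two orbits have been studied from the structural side. Ellis and Harper [5] conjectured that a fixed-point-free element exists whenever the two orbits have the same size, greater than one. Anzanello and Eberhard [1] proved this for all orbit sizes $n_1,n_2>1$ with $\gcd(n_1,n_2-1)=\gcd(n_1-1,n_2)=1$. To our knowledge, the complexity of the decision problem has not been determined for any fixed number $k\ge2$ of orbits.

We show that hardness starts at the first possible place. The problem is NP-complete for two orbits, even if one of them has three points and the group is solvable and given by two generators. For every fixed $k\ge2$, we also show that the guarantee $k-1$ of the averaging argument cannot be improved in polynomial time unless P = NP, even when a fixed-point-free element is promised to exist.

The difficulty is that the earlier reductions spend separate orbits on the individual constraints. Joining these orbits requires new group elements that move the constraints around, and such elements tend to be fixed-point-free whether or not the constraints can be satisfied. We first put the constraints into a form with cyclic symmetry. We then use affine actions to give all unwanted elements a fixed point.

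Sect. 2 contains the main theorem and the polynomial cases showing that it is sharp. In Sect. 3, we encode graph coloring by a single local rule on cyclic words. In Sect. 4, we express local rules by fixed points of affine maps. These two tools are combined in Sect. 5 to prove the theorem.

## 2 The Fixed Point Problem

All groups act from the left, and permutations are given by their lists of images. We write $\operatorname{fix}(\pi)$ for the number of fixed points of $\pi$, and $\operatorname{minfix}(G)$ for the minimum of $\operatorname{fix}(\pi)$ over $\pi\in G$. The following are Problems 6 and 3 of [3].

**Problem 1** *For a permutation group $G$ on a finite set $X$, specified by generators, decide whether $\operatorname{minfix}(G)=0$.*

**Problem 2** *For the same input, compute an element $\pi\in G$ with $\operatorname{fix}(\pi)=\operatorname{minfix}(G)$.*

Recall that $p$-colorability of graphs is NP-complete for every fixed $p\ge3$ [7]. Our main result is the following reduction.

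**Theorem 3** *Fix an integer $k\ge2$ and a prime $p\ge2k-1$. From a graph $\Delta$ one can compute, in polynomial time, two permutations generating a solvable group $G$ with exactly $k$ orbits, of which $k-1$ have size $p$, such that*

$$\operatorname{minfix}(G)=\begin{cases}0&\text{if }\Delta\text{ is }p\text{-colorable,}\\ k-1&\text{otherwise.}\end{cases}$$

Problem 1 is in NP, as membership in $G$ can be tested in polynomial time [15]. Hence the case $k=2$, $p=3$ gives

**Corollary 4** *Problem 1 is NP-complete for solvable groups that are given by two generators and have exactly two orbits, one of size three.*

In the language of [3], it is thus coNP-complete for these groups to decide whether $\sum_i x_{ii}\ge1$ is valid for the permutation polytope, the convex hull of the permutation matrices of $G$.

Before proving Theorem 3, we explain why it is sharp. The arguments are standard and rest on one formula. For a permutation group $H$ on $X$ and any permutation $\pi$ of $X$, counting the pairs $(h,i)$ with $\pi h(i)=i$ gives

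$$\frac1{|H|}\sum_{h\in H}\operatorname{fix}(\pi h)=\sum_{i\in X:\ \pi^{-1}(i)\in Hi}\frac1{|Hi|}\,. \tag{1}$$

The next statement follows by Arvind's method [2].

**Proposition 5** *In a nontrivial permutation group with $k$ orbits, an element with at most $k-1$ fixed points exists and can be found in polynomial time.*

**PROOF.** Compute a chain of point stabilizers $G=G_0\ge G_1\ge\dots\ge G_{|X|}=1$ with transversals [15]. It partitions $G\setminus\{1\}$ into at most $|X|^2$ cosets $\pi G_i$. By (1), the average of $\operatorname{fix}$ over $G$ is $k$, whereas $\operatorname{fix}(1)>k$. So one of these cosets has average less than $k$, and we can find it using (1). Split it into cosets of $G_{i+1}$, choose one with smallest average, and repeat until one element remains. $\square$

Thus Problem 2 can be solved in polynomial time with additive error at most $k-1$. By Theorem 3, additive error $k-2$ is NP-hard to achieve for every fixed $k\ge2$.

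**Proposition 6** *Problem 1 can be solved in polynomial time in each of the following cases:*

*(a) $G$ is given by one generator;*

*(b) $G$ has one orbit;*

*(c) $G$ is nilpotent and has two orbits;*

*(d) $G$ has two orbits, one of size at most two.*

**PROOF.** If there is an orbit of size one, the answer is negative, so assume there is none. In case (a), the generator is then fixed-point-free. In case (b), Jordan's theorem applies. In case (c), the stabilizers of the points of each orbit lie in a common maximal subgroup, as maximal subgroups are normal. No group is a union of two proper subgroups, so the answer is positive.

In case (d), let $H$ be the subgroup of index two fixing the points of an orbit of size two. Let $\Omega$ be the other orbit and let $\pi\in G\setminus H$. We must decide whether some element of $\pi H$ has no fixed point in $\Omega$. If $H$ is intransitive on $\Omega$, then $\pi$ exchanges its two orbits there and is such an element.

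Otherwise, by (1), the elements of $\pi H$ fix one point of $\Omega$ on average. So one of them fixes none if and only if one of them fixes at least two. The latter holds if and only if there are distinct $i,j\in\Omega$ such that $(i,j)$ and $(\pi^{-1}(i),\pi^{-1}(j))$ lie in the same $H$-orbit. Generators of $H$ and its orbits on pairs can be computed in polynomial time. $\square$

The last step is the familiar criterion for *exceptional* cosets, in which every element has exactly one fixed point [6]. Cosets of this kind also drive our reduction.

## 3 The Cyclic Constraint System

From now on, $p$ is a fixed odd prime. Let $\Delta$ have vertices $1,\dots,n$ and edges $\{i_e,j_e\}$ for $e=1,\dots,m$. By adding disjoint edges, we may assume $n\ge3$ and $m\ge1$.

We use Linnik's theorem [10]: there is an absolute constant $c$ such that, for every integer $d\ge2$, the least prime congruent to $1$ modulo $d$ is at most $d^c$. Let $a$ be the least prime congruent to $1$ modulo $pmn$, and let $b$ be the least prime congruent to $1$ modulo $pa$. Both are polynomially bounded and can be found by trial division. Put

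$$\ell=ab,\qquad C=\mathbf Z/\ell\mathbf Z .$$

Then $mn<a<b$ and $\ell\equiv1\pmod p$.

Let $\Sigma=\mathbf F_p^{11}$, with coordinates named

$$y,\ d,\ d^+,\ s,\ s',\ t,\ t^+,\ \mu,\ \nu,\ x,\ z .$$

A *word* is a map $v\colon C\to\Sigma$. Its coordinate functions are called *tracks* and carry the same names. The *shift* $\sigma$ acts on words by $(\sigma\cdot v)(c)=v(c-1)$. We call a word *consistent* if

- $y$ is constant, $d$ has period $a$, and $s$ and $s'$ have period $b$;
- $\sum_{c=1}^a d(c)=\sum_{c=1}^b s(c)=y$;
- for all $c\in C$ we have $d^+(c)=d(c+1)$, $t^+(c)=t(c+1)$, and

$$\mu(c)=\sum_{i=1}^n d(c-i),\qquad \nu(c)=\sum_{e=1}^m d(c-en),$$

$$z(c)=\sum_{e=1}^m\bigl(x(c-en+i_e)-x(c-en+j_e)\bigr).$$

The consistent words form a shift-invariant vector space, and each of them is determined by its tracks $y,d,s,s',t,x$. Define two consistent words as follows, where $1_T$ denotes the indicator function of $T\subseteq C$.

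| | $y$ | $d$ | $s$ | $s'$ | $t$ | $x$ |
|---|---|---|---|---|---|---|
| $v_0$ | $1$ | $1_{aC}$ | $1_{bC}$ | $1_{a+bC}$ | $1_{\{1,\dots,a\}}$ | $0$ |
| $v_1$ | $0$ | $0$ | $0$ | $0$ | $0$ | $1_{aC}$ |

Let $V$ be the span of all shifts of $v_0$ and $v_1$. The word $v_1$ is nonzero, and its support meets at most $2m+1<a$ residue classes modulo $a$. Hence

$$v_1(c_0)=0\ \text{ for some }c_0\in C,\qquad\text{and}\qquad \sigma\cdot v_1\ne v_1. \tag{2}$$

Let $R\subseteq\Sigma$ be the set of vectors obeying the following rules, which do not depend on $\Delta$:

(R1) $y=1$ and $d,s\in\{0,1\}$, and $d$ and $d^+$ are not both $1$.

(R2) If $d=s=1$, then $t^+=1$.

(R3) If $t=1$, then $s'=d$. If $t=1$ and $d=0$, then $t^+=1$.

(R4) If $\mu=0$, then $x=0$. If $\nu\ne0$, then $z\ne0$.

The first three rules force $d$ to mark one position per period, and the last one checks a coloring written after this mark. The idea of obtaining a unique mark from equal spacing and a prime period appears in work on translation-invariant tilings [8].

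**Lemma 7** *The graph $\Delta$ is $p$-colorable if and only if some $v\in V$ satisfies $v(c)\in R$ for all $c\in C$.*

**PROOF.** First consider any consistent word with $d=1_{aC}$. Then $\mu$ is the indicator function of $\{1,\dots,n\}+aC$, and $\nu$ is that of $\{n,2n,\dots,mn\}+aC$. If $x$ vanishes wherever $\mu$ does, then

$$z(en)=x(i_e)-x(j_e)\qquad\text{for } e=1,\dots,m. \tag{3}$$

Indeed, for $e'\ne e$ and $1\le i\le n$, the integer $(e-e')n+i$ differs from each of $1,\dots,n$ by a nonzero amount of absolute value less than $mn<a$. So $x$ vanishes there.

Let $\operatorname{col}\colon\{1,\dots,n\}\to\mathbf F_p$ be a proper coloring, and put

$$v=v_0+\sum_{i=1}^n\operatorname{col}(i)\,(\sigma^i\cdot v_1).$$

Rule (R1) is clear. We have $d(c)=s(c)=1$ only for $c=0$, and $t(1)=1$, which gives (R2). Among the positions $1,\dots,a$, both $d$ and $s'$ are nonzero only at $a$, which gives (R3). Finally, $x$ vanishes wherever $\mu$ does, $x(i)=\operatorname{col}(i)$ for $1\le i\le n$, and $z$ has period $a$. So (R4) follows from (3).

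Conversely, let $v\in V$ take all its values in $R$. Since $v$ is consistent and $y=1$, neither $d$ nor $s$ is identically zero. Fix $j$ with $s(j)=1$. Consider any $i$ with $d(i)=1$, and let $g$ be the least positive integer with $d(i+g)=1$. By (R1), we have $g\ge2$. Choose $c$ with $c\equiv i\pmod a$ and $c\equiv j\pmod b$. Rules (R2) and (R3) give $t(c+1)=\dots=t(c+g)=1$, and hence

$$s'(j+h)=d(i+h)\qquad\text{for }h=1,\dots,g.$$

Thus $g$ is the least positive integer with $s'(j+g)=1$, so it does not depend on $i$. The ones of $d$ are therefore equally spaced at distance $g$, and $g$ divides the prime $a$. It follows that $g=a$.

After shifting $v$, we may assume $d=1_{aC}$. Now (R4) and (3) show that $x(1),\dots,x(n)$ is a proper coloring. $\square$

## 4 The Affine Test

An affine map $\xi\mapsto g\xi+\eta$ of a finite vector space $M$ has a fixed point if and only if $\eta\in(g-1)M$. We use this to test membership in a prescribed subset of a $p$-group. The device of letting a power of each unwanted element act as a nontrivial scalar comes from the theory of Frobenius–Wielandt complements; see Scoppola [14]. We prove the form that we need.

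**Lemma 8** *Let $E$ be a finite $p$-group and $E_0\neq1$ an elementary abelian normal subgroup. Let $S\subseteq E_0$ contain $1$ and be closed under taking powers and under conjugation by $E$. Suppose that every element of $E\setminus E_0$ has a power in $E_0\setminus S$.*

*Then there are a finite $p$-group $P$, an epimorphism $\varphi\colon P\to E$, a finite vector space $M$ of characteristic two on which $P$ acts linearly, and a nonzero vector $\varepsilon\in M$, such that for all $g\in P$:*

*(i) if $\varphi(g)\notin S$, then $g-1$ is invertible on $M$;*

*(ii) if $\varphi(g)\in S\setminus\{1\}$, then $\varepsilon\notin(g-1)M$.*

**PROOF.** We first treat $E_0$, which we identify with $\mathbf F_p^D$. The set $S$ is closed under scalar multiplication. So there is a function $f\colon\mathbf F_p^D\to\mathbf F_p$ with zero set $S$ and with $f(\lambda e)=\lambda f(e)$ for all $\lambda\in\mathbf F_p$.

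Write $f$ as a polynomial of degree less than $p$ in each variable. As this representation is unique, all its monomials have degree congruent to $1$ modulo $p-1$. In particular, there is no constant term. Let $q\ge D(p-1)$ be a power of $p$, so that $q\equiv1\pmod{p-1}$. Increasing a positive exponent by $p-1$ does not change the function defined by a monomial. Hence $f$ is also represented by a homogeneous polynomial of degree $q$.

Consider the algebra of polynomials over $\mathbf F_p$ in noncommuting variables $T_1,\dots,T_D$, with all monomials of degree greater than $q$ set to zero. Let $I$ be the ideal generated by the variables. Then $U=1+I$ is a finite $p$-group, and taking the linear coefficients defines an epimorphism $\psi\colon U\to E_0$. The subgroup $Z=1+I^q$ is central and isomorphic to the additive group of $I^q$.

Define a linear form $\Lambda$ on $I^q$ as follows. If $i_1\le\dots\le i_q$, it maps $T_{i_1}\cdots T_{i_q}$ to the coefficient of $e_{i_1}\cdots e_{i_q}$ in the homogeneous representation of $f$. It maps all other monomials to zero. Then

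$$\Lambda\bigl((e_1T_1+\dots+e_DT_D)^q\bigr)=f(e).$$

The field $\mathbf K$ of order $2^{p-1}$ contains an element $\theta$ of multiplicative order $p$. Let $M_0$ be the $\mathbf KU$-module induced from the character $1+\zeta\mapsto\theta^{\Lambda(\zeta)}$ of $Z$, and let $\varepsilon_0=1\otimes1$. The group $Z$ acts on $M_0$ by scalars. Vectors $g\varepsilon_0$ with $g$ in distinct cosets of $Z$ are linearly independent.

Let $g=1+\xi\in U$ and $e=\psi(g)$. In characteristic $p$, we have

$$g^q=1+\xi^q=1+(e_1T_1+\dots+e_DT_D)^q\in Z,$$

so $g^q$ acts as the scalar $\theta^{f(e)}$. If $e\notin S$, this scalar is not $1$. Then $g$ fixes no nonzero vector, and $g-1$ is invertible.

If $e\in S$ is nonzero, then $g^q$ acts trivially. Moreover, $g^{q/p}=1+\xi^{q/p}$ has a nonzero part of degree $q/p$, so $gZ$ has order exactly $q$. Consequently, the operator $1+g+\dots+g^{q-1}$ does not annihilate $\varepsilon_0$. It does annihilate $(g-1)M_0$, so $\varepsilon_0\notin(g-1)M_0$. This proves (i) and (ii) for $U,\psi,M_0,\varepsilon_0$.

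To pass to $E$, take an epimorphism $\pi\colon\Phi\to E$ from a free group, and put $\Phi_0=\pi^{-1}(E_0)$. Subgroups of free groups are free, so there is a homomorphism $\rho\colon\Phi_0\to U$ with $\psi\rho=\pi|_{\Phi_0}$. This makes $M_0$ a $\Phi_0$-module. Let

$$M=\bigoplus_\tau\ \tau\otimes M_0$$

be the induced $\Phi$-module, where $\tau$ runs through a transversal of $\Phi_0$ containing $1$. Put $\varepsilon=1\otimes\varepsilon_0$. An element $g\in\Phi_0$ preserves each summand and acts on it as $\rho(\tau^{-1}g\tau)$. As $\Phi/\Phi_0$ is a finite $p$-group, so is the image $P$ of $\Phi$ in $E\times\mathrm{GL}(M)$. Let $\varphi$ be its projection to $E$.

If $\pi(g)\in E_0\setminus S$, the same holds for all conjugates of $g$, so $g-1$ is invertible on each summand. If $\pi(g)\notin E_0$, this argument applies to a power of $g$, and again $g$ fixes no nonzero vector. This gives (i). Statement (ii) follows by considering the summand with $\tau=1$. $\square$

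We apply the lemma to one particular group. Write the elements of $\Sigma^p$ as tuples of *blocks* $e^{(i)}\in\Sigma$, indexed by $i\in\mathbf Z/p\mathbf Z$. Let

$$E=\Sigma^p\rtimes\langle\beta\rangle,\qquad \beta\text{ of order }p^2,\qquad(\beta e\beta^{-1})^{(i)}=e^{(i-1)}.$$

Put $E_0=\Sigma^p\times\langle\beta^p\rangle$ and

$$S=\{e\in\Sigma^p\mid\text{each block of $e$ is a scalar multiple of an element of }R\}.$$

Here the scalar may be zero. If $p\nmid j$, then $(e\beta^j)^p$ lies in $\Sigma^p\beta^{pj}$, which is contained in $E_0\setminus S$. So the hypotheses of Lemma 8 hold.

We fix the resulting $P,\varphi,M,\varepsilon$, together with a preimage $\hat e\in P$ of every $e\in E$, where $\hat1=1$. All these data depend only on $p$ and hence have constant size.

## 5 The Reduction

We first construct a group acting on two large sets. It carries a homomorphism $u$ that serves as a switch: whenever $u$ is nonzero, there is a fixed point in both sets. The switch then allows us to join the two sets into one orbit.

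**Proposition 9** *For every graph $\Delta$, there are a finite solvable group $L=\langle h_0,\dots,h_{p-1}\rangle$ acting on disjoint sets $A$ and $B$, and homomorphisms $u,y\colon L\to(\mathbf F_p,+)$, with the following properties.*

*(a) We have $u(h_0)=y(h_0)=0$. For $j=1,\dots,p-1$, we have $u(h_j)=j-1$ and $y(h_j)=j$.*

*(b) For some positive integer $q$, we have $h_2^q=\dots=h_{p-1}^q=1$, and the normal closure $N$ of $h_1^q$ in $L$ is transitive on $A$ and on $B$.*

*(c) Every $g\in L$ with $u(g)\ne0$ has a fixed point in $A$ and a fixed point in $B$.*

*(d) If $\Delta$ is $p$-colorable, some $g\in L$ with $y(g)=1$ has no fixed point in $A\cup B$. Otherwise, every $g\in L$ with $y(g)\ne0$ has a fixed point in $A\cup B$.*

*For fixed $p$, the sets $A$ and $B$ and the permutations induced by the $h_j$ can be computed in polynomial time.*

Sects. 5.1 and 5.2 give the construction, and Sect. 5.3 verifies its properties.

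### 5.1 Symmetries of the Positions

As $p$ divides $a-1$ and $b-1$, there is an $\omega\in C$ having multiplicative order $p$ both modulo $a$ and modulo $b$. Then $\omega^j-1$ is a unit of $C$ whenever $p\nmid j$. Define

$$F=\langle\sigma\rangle\rtimes\langle\alpha\rangle,\qquad\sigma\text{ of order }\ell,\quad\alpha\text{ of order }p^2,\quad\alpha\sigma\alpha^{-1}=\sigma^\omega.$$

This group acts on $C$ by $\sigma(c)=c+1$ and $\alpha(c)=\omega c$. By the choice of $\omega$,

$$\sigma^i\alpha^j\text{ fixes a point of }C\text{ whenever }p\nmid j. \tag{4}$$

The normal subgroup $F_0=\langle\sigma,\alpha^p\rangle$ is cyclic of order $p\ell$. Let $r$ be the least prime congruent to $1$ modulo $p\ell$. Let $W=\mathbf F_r^p$ be the $F$-module induced from a faithful character $F_0\to\mathbf F_r^*$. The $F$-orbit of $w_0=1\otimes1$ generates $W$ as an additive group.

Every nontrivial element of $F_0$ acts on $W$ diagonally, with all diagonal entries different from $1$. The $p$-th power of any element of $F\setminus F_0$ is a nontrivial element of $F_0$, because $\alpha$ has order $p^2$. Therefore

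$$f-1\text{ is invertible on }W\text{ for all }f\in F\setminus\{1\}. \tag{5}$$

For a group $D$, let $D\wr F=D^C\rtimes F$, where $(f\gamma f^{-1})(c)=\gamma(f^{-1}c)$ for $\gamma\in D^C$. We call $f$ the *top* of the element $\gamma f$, and the values $\gamma(c)$ its *components*.

In $E\wr F$, let $\tilde\alpha$ have top $\alpha$ and all components equal to $\beta$. Taking tops gives an isomorphism $\langle\sigma,\tilde\alpha\rangle\to F$. Consider the subgroup

$$\tilde V=\{v\colon C\to\Sigma^p\mid\text{the word }c\mapsto v^{(i)}(\omega^ic)\text{ lies in }V\text{ for every }i\}$$

of $E^C$. It is normalized by $\sigma$, as $V$ is shift-invariant. It is also normalized by $\tilde\alpha$, as

$$(\tilde\alpha v\tilde\alpha^{-1})^{(i)}(\omega^ic)=v^{(i-1)}(\omega^{i-1}c).$$

We identify $V$ with the elements of $\tilde V$ that vanish outside block $0$.

For $v\in\tilde V$, let $y(v)$ be the sum of the constant $y$-tracks of its $p$ blocks. This value is invariant under $\sigma$ and $\tilde\alpha$. On the group $Q=\tilde V\rtimes\langle\sigma,\tilde\alpha\rangle$, we thus obtain two homomorphisms to $\mathbf F_p$:

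$$y(v\sigma^i\tilde\alpha^j)=y(v),\qquad u(v\sigma^i\tilde\alpha^j)=j\bmod p.$$

### 5.2 The Generators

Applying $\varphi$ to all components gives a homomorphism $P\wr F\to E\wr F$, which we also denote by $\varphi$. For $v\in V$, let $\hat v\in P^C$ be the componentwise lift of $v$. Let $\hat\alpha$ have top $\alpha$ and all components equal to $\hat\beta$.

The group $P\wr F$ acts on $M^C$ by $(\gamma f\cdot\eta)(c)=\gamma(c)\eta(f^{-1}c)$, and on $W$ through its top. Form the solvable group

$$\mathcal L=(M^C\times W)\rtimes(P\wr F).$$

It acts on $C\times M$ and on $W$, where the element $(\eta,w)\gamma f$ acts by

$$(c,\xi)\mapsto\bigl(fc,\ \gamma(fc)\xi+\eta(fc)\bigr)\qquad\text{and}\qquad\zeta\mapsto f\zeta+w. \tag{6}$$

Let $\eta_0\in M^C$ have the value $\varepsilon$ at the position $c_0$ from (2), and the value zero elsewhere. Let $v_*=\sum_{i\in C}\sigma^i\cdot v_0$. This word is constant, and $y(v_*)=1$ since $\ell\equiv1\pmod p$. Define

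$$h_0=(\eta_0,w_0)\,\hat v_1,\qquad h_1=\hat v_*\,\sigma,\qquad h_j=\widehat{jv_0}\;\hat\alpha^{\,j-1}\quad(j=2,\dots,p-1),$$

and put

$$L=\langle h_0,\dots,h_{p-1}\rangle\le\mathcal L,\qquad\Gamma=\langle\sigma,\hat v_*,\hat v_1,h_2,\dots,h_{p-1}\rangle\le P\wr F.$$

**Lemma 10** *We have $V\le\varphi(\Gamma)\le Q$. Moreover, there is an additive subgroup $M'\le M$, containing $\varepsilon$ and invariant under all components of elements of $\Gamma$, such that*

$$L=\bigl((M')^C\times W\bigr)\rtimes\Gamma.$$

**PROOF.** All generators of $\Gamma$ map into $Q$. The group $V'=\varphi(\Gamma)\cap V$ is a shift-invariant subspace containing $v_1$ and $v_*$. Since

$$\varphi(h_2\sigma h_2^{-1}\sigma^{-\omega})=2(v_0-\sigma^\omega\cdot v_0),$$

the class of $v_0$ in $V/V'$ is fixed by $\sigma^\omega$, and hence by $\sigma$. So $v_*\equiv\ell v_0=v_0$ modulo $V'$. Thus $v_0\in V'$ and $V'=V$.

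The elements $\eta_0$, $w_0$ and $\hat v_1$ commute, as $\hat v_1$ has trivial top and trivial component at $c_0$. Their orders are $2$, $r$ and a power of $p$. Hence each of them is a power of $h_0$. Likewise, $\hat v_*$ and $\sigma$ commute and have coprime orders, so both are powers of $h_1$. It follows that $L=\langle\Gamma,\eta_0,w_0\rangle$. The tops of $\sigma$ and $h_2$ generate $F$, so $W\le L$.

Consider the elements of $\Gamma$ whose top fixes $c_0$. Their components at $c_0$ form a subgroup $P'\le P$. Every component $\gamma(c)$ of every element $\gamma f\in\Gamma$ lies in $P'$. Indeed, it is the component at $c_0$ of

$$\sigma^{c_0-c}\,\gamma f\,\sigma^{f^{-1}c-c_0},$$

whose top fixes $c_0$.

Let $M'$ be the additive group generated by $P'\varepsilon$. Conjugating $\eta_0$ by elements of $\Gamma$ that fix $c_0$, and then by powers of $\sigma$, we obtain generators of $(M')^C$. This group is normalized by $\Gamma$, and the claim follows. $\square$

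By Lemma 10, the group $L$ preserves the sets

$$A=C\times M',\qquad B=W.$$

We define $u$ and $y$ on $L$ through the homomorphisms $L\to\Gamma\to Q$.

### 5.3 Fixed Points

**PROOF of Proposition 9.** The group $L$ is solvable as a subgroup of $\mathcal L$. Statement (a) is immediate from the definitions.

For (b), observe that $\hat v_*,h_2,\dots,h_{p-1}$ lie in the $p$-group $P^C\rtimes\langle\alpha\rangle$. Let $q$ be the order of that group. Then $h_j^q=1$ for $j\ge2$, and $h_1^q=\sigma^q$ generates $\langle\sigma\rangle$. So $N$ is the normal closure of $\sigma$. By (5), it contains $(\sigma-1)W=W$ and is therefore transitive on $B$.

The group $N$ also contains $\gamma=\sigma\hat v_1\sigma^{-1}\hat v_1^{-1}\in P^C$. By (2), the word $\varphi(\gamma)=\sigma\cdot v_1-v_1$ is nonzero at some position $c$. Its $y$-track is zero, so its value at $c$ is not in $S$. By Lemma 8(i), the map $\gamma(c)-1$ is injective, and hence bijective on $M'$. Taking commutators of $\gamma$ with the elements of $(M')^C$ supported at $c$, we see that $N$ contains all these elements. Together with $\sigma$, they generate a group that is transitive on $A$.

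For (c), let $g=(\eta,w)\gamma f$ satisfy $u(g)\ne0$. Then $f=\sigma^i\alpha^j$ with $p\nmid j$. By (5) and (6), there is a fixed point in $B$. By (4), the top $f$ fixes a position $c$. The element $\varphi(\gamma(c))$ lies in $\Sigma^p\beta^j$ and hence outside $S$. So $\gamma(c)-1$ is bijective on $M'$, and $g$ fixes a point of $\{c\}\times M'$.

For (d), first let $\Delta$ be $p$-colorable, and take $v\in V$ as in Lemma 7. By Lemma 10, there is a $\gamma\in\Gamma$ with $\varphi(\gamma)=v$. Its top is trivial, and all its components map into $S\setminus\{1\}$. Let $\eta$ have the value $\varepsilon$ everywhere. Then $g=(\eta,w_0)\gamma$ lies in $L$ and satisfies $y(g)=1$. It has no fixed point in $A$ by Lemma 8(ii), and it acts on $B$ as a nonzero translation.

Conversely, let $g=(\eta,w)\gamma f\in L$ have no fixed point in $A\cup B$, and let $y(g)\ne0$. By (5), we have $f=1$, so $v=\varphi(\gamma)$ lies in $\tilde V$. Every set $\{c\}\times M'$ is preserved by $g$. Lemma 8(i) therefore forces $v(c)\in S$ for all $c$.

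As $y(v)\ne0$, some block $v^{(i)}$ has a nonzero $y$-track, say with constant value $\lambda$. All elements of $R$ have $y=1$, so $v^{(i)}(c)\in\lambda R$ for all $c$. The word $c\mapsto\lambda^{-1}v^{(i)}(\omega^ic)$ thus lies in $V$ and takes all its values in $R$. By Lemma 7, the graph $\Delta$ is $p$-colorable.

Finally, $\ell$ and $r$ are polynomially bounded by Linnik's theorem. So $r$, $\omega$ and an element of order $p\ell$ in $\mathbf F_r^*$ can be found by exhaustive search. The sets $C\times M$ and $W$ have $\ell|M|$ and $r^p$ elements, and (6) gives the action of the $h_j$ on them explicitly. By (b), we obtain $A$ as the orbit of $(0,0)$. $\square$

### 5.4 Joining the Orbits

The last step starts from the well-known fact that the affine group of $\mathbf F_p$ has no fixed-point-free element in its action on $\mathbf F_p\sqcup\mathbf F_p^*$; see [5]. We replace each point of $\mathbf F_p^*$ by a product of copies of $A$ and $B$. Storing several generators in the coordinates of one element of a wreath product is a classical device [13].

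**PROOF of Theorem 3.** Take $L$ from Proposition 9. Let $J=\mathbf F_p^*=\{1,\dots,p-1\}$, and form the solvable group $L^J\rtimes J$, where $(\lambda g\lambda^{-1})_j=g_{j/\lambda}$ for $\lambda\in J$.

Let $H$ consist of those $g\in L^J$ for which there are $s,t\in\mathbf F_p$ with

$$y(g_j)=sj\quad\text{and}\quad u(g_j)=sj+t\qquad\text{for all }j\in J. \tag{7}$$

We call $s=s(g)$ the *slope* of $g$. The set $H$ is a subgroup normalized by $J$, the slope is a homomorphism, and $s(\lambda g\lambda^{-1})=\lambda^{-1}s(g)$. Hence $H\rtimes J$ acts on $Y=\mathbf F_p$ by

$$g\lambda\colon\ \xi\mapsto\lambda^{-1}\xi+s(g). \tag{8}$$

Put $D_j=A$ for $j\le(p-1)/2$, and $D_j=B$ for the other $j\in J$. Define

$$\Omega=\bigsqcup_{i\in J}\Omega_i,\qquad\Omega_i=\prod_{j\in J}D_{j/i}.$$

Let $g\in L^J$ act on each $\Omega_i$ by applying $g_j$ to the $j$-th coordinate. Let $\lambda\in J$ map $(\xi_j)_j\in\Omega_i$ to $(\xi_{j/\lambda})_j\in\Omega_{\lambda i}$. This defines an action of $L^J\rtimes J$ on $\Omega$.

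Choose a generator $\kappa$ of $J$ and put

$$\pi_1=(h_1,h_2,\dots,h_{p-1}),\qquad\pi_2=(h_0,1,\dots,1)\,\kappa.$$

By Proposition 9(a), both elements lie in $H\rtimes J$, and $\pi_1$ has slope $1$. Let $X$ be the disjoint union of $\Omega$ and $k-1$ copies of $Y$, and let $G$ be the group induced on $X$ by $\langle\pi_1,\pi_2\rangle$. It is solvable. As

$$|\Omega|=(p-1)\bigl(|A|\,|B|\bigr)^{(p-1)/2}$$

and $p$ is fixed, its two generators can be computed in polynomial time.

We first determine the orbits. Let $K=\langle\pi_1,\pi_2\rangle\cap H$. This group contains $\pi_2^{p-1}=(h_0,\dots,h_0)$. It also contains $\pi_2^i\pi_1\pi_2^{-i}$ for every $i$. The first coordinate of the latter element is a conjugate of $h_{\kappa^{-i}}$ by a power of $h_0$. Thus

$$\text{the projection of $K$ to the first coordinate is all of }L. \tag{9}$$

By Proposition 9(b), we have $\pi_1^q=(h_1^q,1,\dots,1)$. Conjugating by $K$ and using (9), we get $N\times1\times\dots\times1\le K$. Conjugating by powers of $\pi_2$ then gives $N^J\le K$. Hence $K$ is transitive on each $\Omega_i$. As $\pi_2$ permutes these sets cyclically, $\Omega$ is an orbit. Each copy of $Y$ is an orbit as well, since $\pi_1$ acts on it as a $p$-cycle. So $G$ has exactly $k$ orbits, with the required sizes.

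Suppose that $\Delta$ is $p$-colorable. By Proposition 9(d) and (9), there is a $g\in K$ whose first coordinate $g_1$ has no fixed point in $A\cup B$ and satisfies $y(g_1)=1$. Then $g$ has no fixed point in any $\Omega_i$. By (7), its slope is $1$, so it has no fixed point in $Y$ either. Thus $\operatorname{minfix}(G)=0$.

Now suppose that $\Delta$ is not $p$-colorable, and consider any $g\lambda\in H\rtimes J$. If $\lambda\ne1$ or $s(g)=0$, then by (8) this element fixes a point in each of the $k-1$ copies of $Y$.

It remains to treat the case $\lambda=1$ and $s(g)\ne0$. By (7), all values $y(g_j)$ are nonzero, and $u(g_j)=0$ holds for at most one $j$. Choose $j_0$ such that $u(g_j)\ne0$ for all $j\ne j_0$. By Proposition 9(c), each $g_j$ with $j\ne j_0$ has fixed points in both $A$ and $B$. By Proposition 9(d), the element $g_{j_0}$ has a fixed point in at least one of these sets, say in $D\in\{A,B\}$. Hence $g$ has a fixed point in $\Omega_i$ whenever $D_{j_0/i}=D$. This holds for $(p-1)/2\ge k-1$ values of $i$.

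We have shown that $\operatorname{minfix}(G)\ge k-1$ in this case. Equality follows from Proposition 5. $\square$

## 6 Conclusion

The NP-completeness theorem of Buchheim and Jünger holds already for solvable groups with two generators and two orbits, one of size three. For every fixed number $k\ge2$ of orbits, averaging gives the best additive guarantee for fixed point minimization that is available in polynomial time, unless P = NP.

Our reduction is polynomial only for fixed $k$ and $p$, and its constants are large, so it makes no prediction about instances of practical size. Theorem 3 and Proposition 6 settle the two-orbit problem when one orbit has size one, size two, or a fixed odd prime size. We leave open which fixed composite sizes give NP-complete problems.
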